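\documentclass[times,sort&compress,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Sharp Gaussian approximation for the multi-arm longitudinal rank-sum test with a growing number of arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many randomized clinical trials compare several treatments with one control on outcomes that are measured repeatedly. For such trials, Ghosh and Luo proposed the multi-arm Longitudinal Rank-Sum Test (LRST) and derived its limit law for fixed numbers of arms, visits and outcomes. We determine the accuracy of this approximation. With $A$ treatment arms of size about $n$, a control of size $m\ge n$, and $L=\log(eA)$, the worst-case error has order $n^{-1/2}L\min(m/n,L)^{1/2}$, as long as this quantity is below one. The bound covers the Studentized statistics and the estimated critical value, allows ties and unequal distributions, and is uniform in the numbers of visits and outcomes under a lower bound on the variances. With comparable group sizes, the threshold for validity is $\log A=o(n^{1/2})$, whereas the sharp general high-dimensional central limit theorem requires $\log A=o(n^{1/3})$. We also construct a modified LRST that has asymptotically exact level whenever $\log A=o(n)$, however large the control group. Beyond this range, no test detects every fixed effect.
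\end{abstract}

\end{frontmatter}

\section{Introduction\label{sec:1}}

Randomized clinical trials in chronic diseases follow each participant over several visits and record several outcomes at each one. They often include a number of doses or candidate treatments, all compared with the same control. An analysis must combine outcomes on different scales and account for the dependence that the shared control creates. As arms are added, the critical value moves into the tail of each comparison, where normal approximations are least reliable.

Two lines of work address this problem. The first concerns comparisons with a control for a fixed number of groups. It includes the procedures of Dunnett \cite{dunnett} and Steel \cite{steel} and rank-based multiple contrast tests \cite{khb}. For longitudinal outcomes, the Longitudinal Rank-Sum Test (LRST) \cite{xu,gxl} extends the global test of O'Brien \cite{obrien}. Ghosh and Luo \cite{gl} developed its multi-arm version. Their main result is the joint asymptotic normality of the rank differences, from which they obtain the null law of the largest Studentized difference. The numbers of arms, visits and outcomes are fixed, and no rate is given.

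The second line concerns Gaussian approximation in high dimensions \cite{cck}. Write $L$ for the logarithm of the dimension. For standardized sums of bounded vectors, Chernozhukov, Chetverikov, Kato and Koike \cite{cckk} recently proved the sharp bound $Cn^{-1/2}L\,E\|Z\|_\infty$ over rectangles, where $Z$ is the Gaussian counterpart; see also \cite{lm}. In a multi-arm trial $E\|Z\|_\infty$ has order $\sqrt L$. This bound therefore requires $L=o(n^{1/3})$, even for the linear part of the LRST with known variances. Faster rates are obtained in \cite{gap} from cancellation of third moments, which we do not assume. Self-normalized sums and two-sample U-statistics are treated in \cite{csz,imai,sz,wyzg,wgz}, under weaker moment conditions than ours. The moderate deviation theorems for Studentized maxima in \cite{wyzg,wgz} cover thresholds $o(n^{1/6})$. For a critical value of order $\sqrt L$, this again means $L=o(n^{1/3})$.

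We show that the multi-arm LRST is more accurate than these results indicate, and we find its exact worst-case error as a function of the number of arms and the allocation. With comparable group sizes the error has order $L/\sqrt n$. The gain comes from the shared control. Its contribution to the rank statistics is uniformly tight over all arms, and it keeps the maximum from concentrating. We then modify the test by applying empirical likelihood to each treatment arm conditionally on the control. This extends validity to $L=o(n)$, although the comparisons may be strongly correlated and their correlation matrix is unknown.

Section~\ref{sec:2} reviews the test, states the Gaussian approximation and introduces the modification. Section~\ref{sec:3} gives matching lower bounds for the Type I error and examines power. Section~\ref{sec:4} concludes, and \ref{sec:proofs} contains the proofs.

\section{Methods\label{sec:2}}

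We first fix notation, then treat the original test, and then the modified test.

\subsection{LRST for multi-arm trials}

Each subject provides a vector in $\mathbb R^{TK}$ of $K$ outcomes at $T$ visits. The control subjects $X_1,\ldots,X_m$ have law $F$, and the subjects $Y_{a1},\ldots,Y_{an_a}$ of arm $a=1,\ldots,A$ have law $G_a$. All subjects are independent, and the laws may have atoms. We write $F\psi=\int\psi\,dF$. For fixed weights $|w_{atk}|\le1$, let
\[
h_a(x,y)=\frac1{TK}\sum_{t,k}w_{atk}\sgn(y_{tk}-x_{tk}),\qquad g_a(x)=G_ah_a(x,\cdot),\qquad f_a(y)=Fh_a(\cdot,y).
\]
The LRST uses $w_{atk}=1$. The relative effect of arm $a$ is $\theta_a=Fg_a=G_af_a$. Define
\begin{align*}
c_{aa'}&=\mathrm{Cov}_F(g_a,g_{a'}),& d_a&=\mathrm{Var}_{G_a}(f_a),\qquad \sigma_a^2=\frac{c_{aa}}m+\frac{d_a}{n_a},\\
\tau_a^2&=\frac{d_a}{n_a\sigma_a^2},& \Sigma_{aa'}&=\frac{c_{aa'}}{m\sigma_a\sigma_{a'}}+\tau_a^2I(a=a').
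\end{align*}
A hat means that $F$ and all $G_a$ are replaced by the empirical laws. Put
\[
\cT_a=(\hat\theta_a-\theta_a)/\hat\sigma_a,\qquad \cT=(\cT_1,\ldots,\cT_A).
\]
With unit weights, the difference of the average pairwise mid-ranks is $(m+n_a)\hat\theta_a/2$. Thus $\max_a\cT_a$ is the multi-arm LRST statistic under $H_0:\theta_1=\cdots=\theta_A=0$. (In the variance formula of \cite[Theorem~1]{gl}, the ratio $\lambda_x^y$ should be read as $n_x/n_y$, and likewise for $z$.)

Let $Z\sim N(0,\Sigma)$ and, given the data, $\hat Z\sim N(0,\hat\Sigma)$. Fix $\alpha\in(0,1/2)$, and let $t_\alpha$ and $\hat t_\alpha$ be the upper $\alpha$-quantiles of $\max_aZ_a$ and $\max_a\hat Z_a$. Arm $a$ is declared effective when
\begin{equation}\label{eq:lrst}
\hat\theta_a-\hat t_\alpha\hat\sigma_a>0,
\end{equation}
and $H_0$ is rejected when this happens for some arm. If some $\hat\sigma_a$ vanishes, all statistics and critical values are set to zero and nothing is declared.

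\subsection{Gaussian approximation for any number of arms}

Set
\[
n=\min(m,n_1,\ldots,n_A),\qquad L=\log(eA),\qquad \omega=\min(m/n,L)^{1/2}.
\]
We assume that, for some $b\in(0,1]$,
\begin{equation}\label{eq:C}
n_a\le n/b,\qquad c_{aa}\ge b,\qquad d_a\ge b\qquad(a=1,\ldots,A).
\end{equation}
The control may be arbitrarily large. If all groups share one law with continuous marginals and the weights are one, the variance conditions say that the entries of the Spearman correlation matrix average at least $3b$. Throughout, $c,C$ and the constants implicit in $O(\cdot)$ and $\asymp$ are positive and depend only on $b$ and $\alpha$.

\begin{theorem}\label{thm1}
Under \eqref{eq:C}, for every rectangle $B\subset\mathbb R^A$,
\begin{equation}\label{eq:main}
|P(\cT\in B)-P(Z\in B)|\le C\frac{\omega L}{\sqrt n}.
\end{equation}
Moreover,
\begin{equation}\label{eq:size}
\Big|P\big(\max_a\cT_a>\hat t_\alpha\big)-\alpha\Big|\le C\frac{\omega L}{\sqrt n}.
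\end{equation}
\end{theorem}

No null hypothesis is assumed. The left sides of \eqref{eq:lrst} are therefore simultaneous lower confidence bounds, and the familywise error rate is at most $\alpha+C\omega L/\sqrt n$ under every configuration of effects.

\begin{remark}
For $A=2$, \eqref{eq:main} gives the limit law of \cite[Theorem~2]{gl} with error $O(n^{-1/2})$. Letting the weights depend on the arm and the visit, and using the Cram\'er--Wold device, recovers the joint normality in \cite[Theorem~1]{gl} when the $T\times T$ covariance matrices of the visit-wise projections are nonsingular.
\end{remark}

\subsection{Extension to larger numbers of arms}

The term $L/\sqrt n$ comes from skewness within the treatment arms. To remove it, note that the placements $\hat f_a(Y_{aj})$, $j\le n_a$, are independent and identically distributed given the control, and that their average is $\hat\theta_a$. For $\mu\in[-2,2]$, let
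\begin{equation}\label{eq:r}
r_a(\mu)=\sgn(\hat\theta_a-\mu)\Big[2\max_{|\lambda|\le1/4}\sum_{j=1}^{n_a}\log\{1+\lambda(\hat f_a(Y_{aj})-\mu)\}\Big]^{1/2}.
\end{equation}
This is the signed root of Owen's empirical likelihood ratio \cite{owen} with a restricted multiplier. It is continuous and nonincreasing in $\mu$. Define
\[
q=\Phi^{-1}\Big(1-\frac1{2A}\Big),\qquad \theta_a^*=\inf\{\mu\in[-2,2]:r_a(\mu)\le q\},\qquad \cT_a^*=\frac{\theta_a^*-\theta_a}{\hat\sigma_a}.
\]
Let $\hat t_\alpha^*$ be the conditional upper $\alpha$-quantile of $\max_a(\hat Z_a-\hat\tau_aq)$. The modified LRST declares arm $a$ effective when
\begin{equation}\label{eq:mod}
\theta_a^*-\hat t_\alpha^*\hat\sigma_a>0.
\end{equation}
Empirical likelihood thus supplies the part of the margin that grows with $A$, and the Gaussian law supplies only the bounded remainder. For $A=1$ we have $q=0$, and \eqref{eq:mod} is the two-arm LRST.

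\begin{theorem}\label{thm2}
Under \eqref{eq:C}, both
\[
\sup_t\Big|P\big(\max_a\cT_a^*\le t\big)-P\big(\max_a(Z_a-\tau_aq)\le t\big)\Big|
\quad\text{and}\quad
\Big|P\big(\max_a\cT_a^*>\hat t_\alpha^*\big)-\alpha\Big|
\]
are at most $C(L/n)^{1/2}\log^{3/2}(e+n/L)$. In particular, they tend to zero when $\log A=o(n)$.
\end{theorem}

No weak dependence between the comparisons is required: $\Sigma$ may have an eigenvalue of order $A$.

\section{Type I error and power\label{sec:3}}

\subsection{Setting}\label{sec:set}

The lower bounds use one trial with $T=1$, $K=2$, unit weights and $n_1=\cdots=n_A=n\le m$. Every subject has the law of $(D+U,D-U)$, where $D$ is Bernoulli$(3/4)$ and $U$ is independent and uniform on $(0,1)$. All groups are identically distributed, and there are no ties. Two subjects with the same $D$ are ordered oppositely by the two outcomes, so $h_a(x,y)=D_y-D_x$. Hence $c_{aa'}=d_a=3/16$, and \eqref{eq:C} holds with $b=1/10$.

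\subsection{Type I error}

\begin{theorem}\label{thm3}
For the trial of Section~\ref{sec:set}, the following hold.

(i) If $C\le L\le cn$, then for every $m\ge n$,
\[
P\big(\max_a\cT_a>t_\alpha\big)\ge\alpha+c\min\{1,\omega L/\sqrt n\}.
\]

(ii) If $L=o(n)$ and $\omega L/\sqrt n\to x\in(0,\infty]$, then
\[
\liminf P\big(\max_a\cT_a>\hat t_\alpha\big)\ge1-(1-\alpha)e^{-cx}.
\]
\end{theorem}

Part (i) shows that \eqref{eq:main} has the correct order for every allocation once $A$ exceeds a constant. For bounded $A$ and $m=n$, the atom of $\cT_1$ at zero has mass of order $n^{-1/2}$ and gives the same conclusion. By (ii) and \eqref{eq:size}, within the range $L=o(n)$ the LRST has uniformly correct asymptotic level if and only if $\omega L/\sqrt n\to0$. If this ratio diverges, its Type I error in this trial tends to one, while that of the modified test tends to $\alpha$. Table~\ref{tab} shows that enlarging the control makes the calibration of the original test less accurate.

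\begin{table}[htbp]
\centering
\begin{tabular}{lccc}\hline
Control size & Error of the LRST & LRST valid & Modified LRST valid\\ \hline
$m\asymp n$ & $L/\sqrt n$ & $L=o(n^{1/2})$ & $L=o(n)$\\
$n\le m\le nL$ & $L\sqrt m/n$ & $L=o(n/\sqrt m)$ & $L=o(n)$\\
$m\ge nL$ & $L^{3/2}/\sqrt n$ & $L=o(n^{1/3})$ & $L=o(n)$\\ \hline
\end{tabular}
\caption{Worst-case Gaussian approximation error and ranges of validity, with $L=\log(eA)$.}\label{tab}
\end{table}

\subsection{Power assessment}

\begin{theorem}\label{thm4}
(i) Assume \eqref{eq:C}, $u\ge0$ and $L+u\le cn$. With probability at least $1-Ce^{-u}$, rule \eqref{eq:mod} declares every arm with $\theta_a\ge C\{(L+u)/n\}^{1/2}$ effective. On the same event, if $\tau_1=\cdots=\tau_A$, the left sides of \eqref{eq:lrst} and \eqref{eq:mod} differ by at most $C(L+u)/n$.

(ii) Let $0<\theta\le1/8$ and $\theta^2\le3\log A/(32n)$. Any test with level $\alpha$ in the trial of Section~\ref{sec:set} has power at most $\alpha+A^{-1/4}$ against some alternative that has $\max_a\theta_a=\theta$ and satisfies \eqref{eq:C} with $b=1/10$.
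\end{theorem}

The modified test therefore detects effects of the smallest possible order. If $L/n$ stays away from zero, some fixed positive effect escapes every test.

\section{Conclusion\label{sec:4}}

We have replaced the limit theorem for the multi-arm LRST by a finite-sample bound with the correct dependence on the sample size, the number of arms and the allocation. A shared control of comparable size gains a factor $\sqrt{\log A}$ over the sharp bound for general sums. The modified test remains valid throughout the range in which all fixed effects can be detected.

The results are theoretical. We have not evaluated the constants or studied small-sample performance, and we do not know whether the rate in Theorem~\ref{thm2} is optimal. Missing visits and degenerate projections are not covered.

\begin{thebibliography}{99}\small
\bibitem{br} R.R. Bahadur, R. Ranga Rao, On deviations of the sample mean, Ann. Math. Statist. 31 (1960) 1015--1027.
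\bibitem{csz} J. Chang, Q.-M. Shao, W.-X. Zhou, Cram\'er-type moderate deviations for Studentized two-sample U-statistics with applications, Ann. Statist. 44 (2016) 1931--1956.
\bibitem{cck} V. Chernozhukov, D. Chetverikov, K. Kato, Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors, Ann. Statist. 41 (2013) 2786--2819.
\bibitem{cckk} V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike, Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions, arXiv:2611.21474, version of 12 December 2026.
\bibitem{dunnett} C.W. Dunnett, A multiple comparison procedure for comparing several treatments with a control, J. Amer. Statist. Assoc. 50 (1955) 1096--1121.
\bibitem{ehrhard} A. Ehrhard, Sym\'etrisation dans l'espace de Gauss, Math. Scand. 53 (1983) 281--301.
\bibitem{fogarty} C.B. Fogarty, Gaussian comparison above the median, arXiv:2607.06874.
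\bibitem{gl} D. Ghosh, S. Luo, A non-parametric U-statistic testing approach for multi-arm clinical trials with multivariate longitudinal data, arXiv:2408.10149.
\bibitem{gxl} D. Ghosh, X. Xu, S. Luo, Power and sample size calculation for multivariate longitudinal trials using the longitudinal rank sum test, arXiv:2502.07152.
\bibitem{gap} High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap, arXiv:2612.39623.
\bibitem{imai} S. Imai, Gaussian approximation for high-dimensional weighted and two-sample U-statistics with size-dependent kernels, arXiv:2511.08870.
\bibitem{kiefer} J. Kiefer, On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm, Pacific J. Math. 11 (1961) 649--660.
\bibitem{khb} F. Konietschke, L.A. Hothorn, E. Brunner, Rank-based multiple test procedures and simultaneous confidence intervals, Electron. J. Stat. 6 (2012) 738--759.
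\bibitem{llm} M.E. Lopes, Z. Lin, H.-G. M\"uller, Bootstrapping max statistics in high dimensions, Ann. Statist. 48 (2020) 1214--1229.
\bibitem{lm} M.E. Lopes, R. Masini, High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance, arXiv:2611.17923.
\bibitem{mykland} P.A. Mykland, Dual likelihood, Ann. Statist. 23 (1995) 396--421.
\bibitem{nazarov} F. Nazarov, On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, Lecture Notes in Math. 1807 (2003) 169--187.
\bibitem{obrien} P.C. O'Brien, Procedures for comparing samples with multiple endpoints, Biometrics 40 (1984) 1079--1087.
\bibitem{owen} A.B. Owen, Empirical likelihood ratio confidence intervals for a single functional, Biometrika 75 (1988) 237--249.
\bibitem{slepian} D. Slepian, The one-sided barrier problem for Gaussian noise, Bell System Tech. J. 41 (1962) 463--501.
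\bibitem{steel} R.G.D. Steel, A multiple comparison rank sum test: treatments versus control, Biometrics 15 (1959) 560--572.
\bibitem{sz} Z.-Y. Su, Y.-K. Zhao, Sharp high-dimensional self-normalized central limit theorems, arXiv:2611.31060.
\bibitem{wgz} W. Wu, X. Guo, W.-X. Zhou, Cram\'er-type Gaussian and bootstrap approximations for maxima of self-normalized sums, arXiv:2612.20356.
\bibitem{wyzg} W. Wu, B. Yang, W.-X. Zhou, X. Guo, Cram\'er-type moderate deviations for high-dimensional U-statistics, arXiv:2612.09435.
\bibitem{xu} X. Xu, D. Ghosh, S. Luo, A novel longitudinal rank-sum test for multiple primary endpoints in clinical trials, arXiv:2410.19190.
\bibitem{zs} A.M. Zubkov, A.A. Serov, A complete proof of universal inequalities for the distribution function of the binomial law, Theory Probab. Appl. 57 (2013) 539--544.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

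Write $\phi$ for the standard normal density and $\bar\Phi=1-\Phi$. Besides the scalar Berry--Esseen theorem and Hoeffding's inequality, we use four known results.

\begin{itemize}
\item \emph{Kiefer \cite{kiefer}.} For a sample of size $N$ from any law on $\mathbb R^2$, the uniform distance between the empirical and true distribution functions exceeds $u/\sqrt N$ with probability at most $Ce^{-u^2}$.
\item \emph{Slepian \cite{slepian}.} For centered Gaussian vectors with unit variances, $P(Z_a\le v_a\text{ for all }a)$ does not decrease when the correlations increase entrywise.
\item \emph{Ehrhard \cite{ehrhard}.} If $H$ is the distribution function of a convex function of a Gaussian vector, then $\Phi^{-1}\circ H$ is concave. In particular, $H$ is log-concave.
\item \emph{Chernozhukov, Chetverikov, Kato and Koike \cite[Theorem~1]{cckk}.} Let $S$ be a sum of independent centered vectors in $\mathbb R^p$ whose coordinates are bounded by $\delta$, with $\mathrm{Var}(S_j)=1$ for all $j$. Let $W$ be centered Gaussian with the same, possibly singular, covariance. Then, for every rectangle $B$,
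\begin{equation}\label{eq:cckk}
|P(S\in B)-P(W\in B)|\le C\delta\log(ep)\,E\|W\|_\infty .
\end{equation}
\end{itemize}
We apply \eqref{eq:cckk} only to the contribution of the control.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:split}
Let $\hat Q_N$ be the empirical law of $N$ independent draws from $Q$. Let $|\cdot|$ be a seminorm such that $P(N|\hat Q_N-Q|^2\ge k)\le Ce^{-ck}$ for all $N$ and all $k\ge0$. Let $V$ be the standardized sum of a function $\psi$ of the draws, where $|\psi-Q\psi|\le C\,\mathrm{sd}(\psi)$. Then, for $N\ge2$, $x\in\mathbb R$ and $\eta,k\ge0$,
\[
P\big(|V-x|\le\eta,\ N|\hat Q_N-Q|^2\ge k\big)\le C(\eta+N^{-1/2})e^{-ck}.
\]
\end{lemma}

\begin{proof}
Split the sample into two parts of size at least $N/3$. By convexity, the second event implies $N|\hat Q'-Q|^2\ge k$ for the empirical law $\hat Q'$ of one part. This has probability at most $Ce^{-ck/3}$. Condition on that part and apply the Berry--Esseen theorem to the other.
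\end{proof}

Part (i) of the next lemma is Nazarov's facet argument \cite{nazarov}. Part (ii) combines Slepian's inequality with the fact that independent Gaussian noise raises quantiles above the median, for which see Fogarty \cite{fogarty}. A related comparison of tail probabilities appears in \cite{wgz}.

\begin{lemma}\label{lem:gauss}
(i) If $N_1,\ldots,N_p$ are jointly Gaussian and each is standard normal, then $\max_j(N_j-v_j)$ has a density bounded by $E\max_j|N_j|$, for all real $v_j$.

(ii) Let $Z,Z'$ be centered Gaussian vectors in $\mathbb R^A$, where $Z$ has unit variances and off-diagonal correlations at most $1-c$. Suppose their covariances differ entrywise by at most a sufficiently small $\delta$. If $|v_a|\le C\sqrt L$ and $1/2\le p\le1-\alpha/4$, then the $p$-quantiles of $\max_a(Z_a-v_a)$ and $\max_a(Z_a'-v_a)$ differ by at most $C\delta\sqrt L$.
\end{lemma}

\begin{proof}
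(i) Write $N_j=\langle e_j,\Gamma\rangle$ with $\Gamma$ standard Gaussian. After deleting redundant terms, the unit vectors $e_j$ are distinct. By shifting the $v_j$, it suffices to bound the density at zero. It equals $\sum_j\phi(v_j)p_j$, where $p_j=P(N_i\le v_i\text{ for all }i\mid N_j=v_j)$. Let $\Pi=\{z:\langle e_i,z\rangle\le v_i\text{ for all }i\}$ and
\[
\Pi_j=\{z+ue_j:z\in\Pi,\ \langle e_j,z\rangle=v_j,\ u>0\}.
\]
These sets are disjoint, because $z$ is the point of $\Pi$ nearest to $z+ue_j$. Also $E[N_j;\Gamma\in\Pi_j]=p_j\int_{v_j}^\infty u\phi(u)\,du=p_j\phi(v_j)$. Sum over $j$.

(ii) The quantiles are $O(\sqrt L)$, so multiplying each coordinate by $1+O(\delta)$ changes them by $O(\delta\sqrt L)$. We may thus assume that $Z'$ has unit variances. For $\eta=C\delta$ and an independent standard normal $\zeta$, the vector $(\sqrt{1-\eta}Z_a+\sqrt\eta\,\zeta)_a$ has correlations at least those of $Z'$. Let $H$ be the distribution function of $\max_a(\sqrt{1-\eta}Z_a-v_a)$, and let $H(t)=p$. Ehrhard's inequality gives $H(t+s)\le\Phi(z+\beta s)$ for some $\beta$ and all $s$, where $z=\Phi^{-1}(p)\ge0$. By Slepian's inequality,
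\[
P\{\max_a(Z_a'-v_a)\le t\}\le EH(t-\sqrt\eta\,\zeta)\le\Phi\{z(1+\beta^2\eta)^{-1/2}\}\le p.
\]
These distribution functions are log-concave and less than one, so they increase strictly where positive. Hence the quantile for $Z'$ is at least $t$, which is within $C\delta\sqrt L$ of the quantile for $Z$. Now exchange $Z$ and $Z'$.
\end{proof}

The last lemma applies the conjugate-measure method \cite{br} to Mykland's dual likelihood \cite{mykland}. For binomial samples, part (ii) is a form of the inequalities of Zubkov and Serov \cite{zs}. We give a proof because we need uniformity over all bounded laws.

\begin{lemma}\label{lem:el}
Define $r(\mu)$ as in \eqref{eq:r} from $z_1,\ldots,z_N\in[-1,1]$, with empirical mean $\bar z$ and variance $\hat d$.

(i) If $\hat d\ge b/2$ and $\mu,\mu'$ are within $\delta\le c$ of $\bar z$, then
\[
r(\mu)-r(\mu')=(N/\hat d)^{1/2}(\mu'-\mu)\{1+O(\delta)\}.
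\]

(ii) Let the $z_j$ be independent and identically distributed with mean $\mu$ and variance $v\ge b/2$, and let $N\ge C$. There is a standard normal $\zeta$, a function of $r(\mu)$ and an independent uniform variable, such that $|r(\mu)-\zeta|\le C/\sqrt N$ whenever $|r(\mu)|\le c\sqrt N$.
\end{lemma}

\begin{proof}
Put $\xi_j=z_j-\mu$ and $\ell(\lambda)=\sum_j\log(1+\lambda\xi_j)$.

(i) Let $e=\bar z-\mu$. We have $\ell'(0)=Ne$ and $\ell''(\lambda)=-N(\hat d+e^2)\{1+O(|\lambda|)\}\le-cN$. So the maximizer $\hat\lambda=(e/\hat d)\{1+O(|e|)\}$ is interior, and $r(\mu)=(N/\hat d)^{1/2}e\{1+O(|e|)\}$. The equation $\ell'(\hat\lambda)=0$ gives $\sum_j(1+\hat\lambda\xi_j)^{-1}=N$, and hence $r(\mu)r'(\mu)=-N\hat\lambda$. Thus $r'(\mu)=-(N/\hat d)^{1/2}\{1+O(|e|)\}$ for $e\ne0$. Integrate.

(ii) Write $r=r(\mu)$. We first prove that
\begin{equation}\label{eq:tail}
|P(r\ge x)-\bar\Phi(x)|\le Ce^{-x^2/2}/\sqrt N,\qquad 0<x\le c\sqrt N.
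\end{equation}
Since $E(1+\lambda\xi_1)\log(1+\lambda\xi_1)=v\lambda^2/2+O(\lambda^3)$, there is $\lambda\asymp x/\sqrt N$ at which this expectation equals $x^2/(2N)$. Define $dQ=e^{\ell(\lambda)}dP$. Under the probability $Q$, the variable $\Lambda=\ell(\lambda)-x^2/2$ is a sum of independent, identically distributed, centered terms of size $O(\lambda)$. Its standard deviation is $s=x\{1+O(\lambda)\}$.

The function $e^{-su}I(u\ge0)$ has total variation two. The Berry--Esseen theorem therefore gives
\[
e^{x^2/2}P(\Lambda\ge0)=E_Q[e^{-\Lambda};\Lambda\ge0]=\int_0^\infty e^{-su}\phi(u)\,du+O(N^{-1/2}).
\]
The integral has derivative $O\{(1+s^2)^{-1}\}$ in $s$, and $|s-x|\le Cx^2/\sqrt N$. So $P(\Lambda\ge0)=\bar\Phi(x)+O(e^{-x^2/2}/\sqrt N)$. As $\Lambda\ge0$ implies $r\ge x$, it remains to bound $P(r\ge x,\Lambda<0)$.

Let $J=\lambda\ell'(\lambda)-\Lambda$. It is a sum of $N$ independent terms of size $O(\lambda^2)$, each with $Q$-mean zero and $P$-mean $O(\lambda^3)$. When $\sum_j\xi_j^2\ge Nv/2$, strong concavity gives a constant $c_*>0$ with
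\[
\ell(\lambda+\lambda u)-x^2/2\le(1+u)\Lambda+uJ-c_*x^2u^2\qquad\text{for }0\le\lambda+\lambda u\le1/4.
\]
By Hoeffding's inequality, both $\sum_j\xi_j^2\ge Nv/2$ and $|J|\le c_*x^2/2$ hold outside a $P$-probability $Ce^{-cN}$. This probability is negligible in \eqref{eq:tail} if the constant bounding $x/\sqrt N$ is small.

If also $r\ge x$ and $\Lambda<0$, then some $u>-1$ satisfies $0<(1+u)|\Lambda|\le uJ-c_*x^2u^2$. This forces $|u|\le1/2$, and so
\[
|\Lambda|\le\frac{J^2}{2c_*x^2}\le C\lambda^2\Gamma^2,\qquad\Gamma=\frac{|J|}{\lambda^2\sqrt N}.
\]
Note that $\lambda^2/s\le C/\sqrt N$. Under $Q$, Lemma~\ref{lem:split} applies to $\Lambda/s$ and $\Gamma$, by Hoeffding's inequality. For small $\lambda$ it gives
\[
e^{x^2/2}P(|\Lambda|\le C\lambda^2\Gamma^2)\le\sum_{k\ge0}e^{C\lambda^2(k+1)}\,Q\Big(\Gamma^2\ge k,\ \frac{|\Lambda|}s\le\frac{C(k+1)}{\sqrt N}\Big)\le\frac C{\sqrt N}.
\]
This proves \eqref{eq:tail}, which also holds for $-r$.

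Consequently $P(r<x)$ and $P(r\le x)$ are within $C_1\phi(x)/\sqrt N$ of $\Phi(x)$ for $|x|\le c\sqrt N$. After decreasing $c$, we have $\phi\ge\phi(x)/2$ within distance $2C_1/\sqrt N$ of $x$. So both probabilities lie between $\Phi(x-2C_1/\sqrt N)$ and $\Phi(x+2C_1/\sqrt N)$. Take $\zeta$ to be $\Phi^{-1}$ of the randomized probability integral transform of $r$.
\end{proof}

\subsection{Expansion of the statistics}\label{sec:exp}

Theorems~\ref{thm1} and~\ref{thm2} are trivial unless $L\le c_0n$ for a small constant $c_0$. We assume this from now on, so $n$ is large. Put $\rho=(n/m)^{1/2}$. Then $1/\omega=\max(\rho,L^{-1/2})$, and \eqref{eq:C} gives
\[
\sigma_a\asymp n^{-1/2},\qquad\tau_a\asymp1,\qquad1-\tau_a^2\asymp\rho^2,\qquad\Sigma_{aa'}\le1-c\quad(a\ne a').
\]

\emph{Uniform bounds.} For a signed measure $\nu$ on $\mathbb R^{TK}$, define the seminorm
\[
\|\nu\|=\frac1{(TK)^2}\sum_{s,s'}\ \sup_{u,u'\in(-\infty,\infty]}\Big|\int\sgn(u-x_s)\sgn(u'-x_{s'})\,d\nu(x)\Big|,
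\]
where $s,s'$ run over the coordinates. Since $\sgn(u-x)=I(x\le u)+I(x<u)-1$, Kiefer's and Jensen's inequalities give, for every law $Q$ and every $N$,
\begin{equation}\label{eq:sg}
E\exp\{cN\|\hat Q_N-Q\|^2\}\le C.
\end{equation}
Let $\mathcal H$ consist of the functions $(TK)^{-1}\sum_s\int\sgn(u-x_s)\,d\nu_s(u)$, where each $\nu_s$ has total variation at most one. It contains $g_a,\hat g_a,f_a,\hat f_a$ and all sections of $h_a$. For $\psi,\psi'\in\mathcal H$, both $|\nu\psi|$ and $|\nu(\psi\psi')|$ are at most $\|\nu\|$. Let $N\to\infty$ in \eqref{eq:sg}, and use the central limit theorem and Fatou's lemma. For every $Q$ and every finite family $\psi_a\in\mathcal H$, we obtain
\begin{equation}\label{eq:sgG}
E\exp(c\|\Gamma\|_\infty^2)\le C\qquad\text{for }\Gamma\sim N\big(0,(\mathrm{Cov}_Q(\psi_a,\psi_{a'}))\big).
\end{equation}

Set
\[
\Delta_0=\sqrt m\|\hat F-F\|,\qquad\Delta_a=\sqrt{n_a}\|\hat G_a-G_a\|,\qquad\Delta=\max(\sqrt L,\Delta_0,\ldots,\Delta_A).
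\]
Then $P\{\Delta^2>C(L+u)\}\le Ce^{-u}$. For a small $c_1$, chosen before $c_0$, let $\cG_0=\{\Delta_0\le c_1\sqrt n\}$ and $\cG=\{\Delta\le c_1\sqrt n\}$. Thus $P(\cG^c)\le Ce^{-cn}$. We have $\|\hat f_a-f_a\|_\infty\le\Delta_0/\sqrt m$ and $\|\hat g_a-g_a\|_\infty\le\Delta_a/\sqrt{n_a}$. Hence, on $\cG$,
\begin{equation}\label{eq:var}
\frac{\hat d_a}{d_a},\ \frac{\hat c_{aa}}{c_{aa}},\ \frac{\hat\sigma_a}{\sigma_a},\ \frac{\hat\tau_a}{\tau_a}=1+O\Big(\frac{\Delta_0+\Delta_a}{\sqrt n}\Big),\qquad\max_{a,a'}|\hat\Sigma_{aa'}-\Sigma_{aa'}|\le\frac{C\Delta}{\sqrt n}.
\end{equation}

\emph{The control.} Define
\[
\mu_a=\hat Fg_a=G_a\hat f_a,\qquad S_a=(\mu_a-\theta_a)/\sigma_a.
\]
Then $|\hat\theta_a-\mu_a|\le\Delta_a/\sqrt{n_a}$ and $\|S\|_\infty\le C\rho\Delta_0$. Let $W$ be centered Gaussian with the covariance of $S$, independent of everything else. Its coordinates have standard deviations of order $\rho$, and $\|W\|_\infty/\rho$ is sub-Gaussian by \eqref{eq:sgG}. Apply \eqref{eq:cckk} after standardizing. For any nonempty set $I$ of arms and any rectangle $B$,
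\begin{equation}\label{eq:ctrl}
|P(S_I\in B)-P(W_I\in B)|\le C\log(e|I|)/\sqrt m.
\end{equation}

\emph{The treatment arms.} Given the control, the arms are independent. The placements of arm $a$ have conditional mean $\mu_a$ and variance $\tilde d_a=d_a+O(\Delta_0/\sqrt n)$, which is at least $b/2$ on $\cG_0$. On $\cG_0$, apply Lemma~\ref{lem:el}(ii) conditionally to each arm to obtain $\zeta_a$. Off $\cG_0$, use fresh independent standard normals. Then $\zeta=(\zeta_a)$ is a standard Gaussian vector independent of the control.

On $\cG$, Lemma~\ref{lem:el}(i) gives $|r_a(\mu_a)|\le C\Delta$, so $|r_a(\mu_a)-\zeta_a|\le C/\sqrt n$. Since $q\le C\sqrt L$, it also gives $|\theta_a^*-\hat\theta_a|\le C\Delta/\sqrt n$ and $r_a(\theta_a^*)=q$. Apply it to the pairs $(\mu_a,\hat\theta_a)$ and $(\mu_a,\theta_a^*)$, and use \eqref{eq:var}. On $\cG$, uniformly in $a$,
\begin{align}
\cT_a&=S_a+\tau_a\zeta_a+O(\Delta^2/\sqrt n),\label{eq:e1}\\
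\cT_a^*&=S_a\{1+O(\Delta/\sqrt n)\}+\tau_a(\zeta_a-q)\{1+O(\Delta/\sqrt n)\}+O(n^{-1/2}).\label{eq:e2}
\end{align}

\emph{The Gaussian limit.} We may take $Z_a=W_a+\tau_a\zeta_a$. For a rectangle $B$, let $B^\eta$ be obtained by moving each face outward by $\eta$, or inward if $\eta<0$. Apply Lemma~\ref{lem:gauss}(i) once to the variables $\pm Z_a$, and once, given $\zeta$, to the standardized variables $\pm W_a$. The two applications give the factors $C\sqrt L$ and $C/\rho$. Therefore
\begin{equation}\label{eq:anti}
P(Z\in B^\eta)-P(Z\in B^{-\eta})\le C\omega\eta,\qquad\eta\ge0.
\end{equation}
Finally, let $\zeta_*=\max_{1\le a\le A}\zeta_a$ and $\beta=\phi(q)/\bar\Phi(q)\asymp\sqrt L$. Log-concavity of $\bar\Phi$ and $\Phi$ yields
\begin{equation}\label{eq:max}
A\bar\Phi(q+u)\le e^{-\beta u}\quad(u\in\mathbb R),\qquad P(|\zeta_*-q|>u)\le2e^{-\beta u/2}\quad(u\ge0).
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}

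\begin{proof}
By monotone approximation it suffices to treat closed rectangles. On $\cG_0$, let
\[
V_a=(n_a/\tilde d_a)^{1/2}(\hat\theta_a-\mu_a),\qquad\cT_a^0=S_a+\tau_aV_a.
\]
Given the control, $V_a$ is a standardized sum of bounded independent variables. On $\cG$, Lemma~\ref{lem:gauss}(ii) and \eqref{eq:var} give $|\hat t_\alpha-t_\alpha|\le C\Delta^2/\sqrt n$. Together with \eqref{eq:var} and \eqref{eq:e1}, this shows that each of the vectors
\begin{equation}\label{eq:three}
(\cT_a)_a,\qquad(\cT_a-\hat t_\alpha+t_\alpha)_a,\qquad(S_a+\tau_a\zeta_a)_a
\end{equation}
is within $C_2\Delta^2/\sqrt n$ of $\cT^0$ in the maximum norm on $\cG$.

For $1\le a\le A$, $0\le a'\le A$, $x\in\mathbb R$ and $\eta,k\ge0$,
\[
P\big(\cG_0,\ |\cT_a^0-x|\le\eta,\ \Delta_{a'}^2\ge k\big)\le C(\eta+n^{-1/2})e^{-ck}.
\]
For $a'\ne a$, condition on all groups except $a$ and use the Berry--Esseen theorem and \eqref{eq:sg}. For $a'=a$, condition on the control and use Lemma~\ref{lem:split}.

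Fix $B$, and let $k_0=\lceil C_3L\rceil$ with $C_3>1$ large. Let $\mathcal N$ be the part of $\cG$ on which $\Delta^2\ge k_0$ and some $\cT_a^0$ is within $C_2\Delta^2/\sqrt n$ of an endpoint of the $a$th side of $B$. Splitting according to $k\le\Delta^2<k+1$ gives
\[
P(\mathcal N)\le2A(A+1)\sum_{k\ge k_0}\frac{C(k+1)}{\sqrt n}e^{-ck}\le\frac C{\sqrt n}.
\]
On $\cG\setminus\mathcal N$ there are two cases. If $\Delta^2<k_0$, the vectors \eqref{eq:three} are within $\eta=CL/\sqrt n$ of each other. Otherwise they are all in $B$ or all outside it. So either of the first two vectors, denoted by $\cT'$, satisfies
\[
P\{(S_a+\tau_a\zeta_a)_a\in B^{-\eta}\}-\frac C{\sqrt n}\le P(\cT'\in B)\le P\{(S_a+\tau_a\zeta_a)_a\in B^\eta\}+\frac C{\sqrt n}.
\]
Condition on $\zeta$ and use \eqref{eq:ctrl} to replace $S$ by $W$, at cost $CL/\sqrt m$. Then \eqref{eq:anti} gives $|P(\cT'\in B)-P(Z\in B)|\le C\omega L/\sqrt n$. The first vector gives \eqref{eq:main}. The second, with $B=(-\infty,t_\alpha]^A$, gives \eqref{eq:size}.
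\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}
We restrict each maximum to the arms that can attain it. Such localization is used under variance decay in \cite{llm}; here the retained set is random and independent of the control. Put
\[
\varepsilon=(L/n)^{1/2},\qquad\kappa=\log(n/L),\qquad y=C_4\kappa/\omega,\qquad\eta=C_6\varepsilon\sqrt\kappa\,y,
\]
and
\[
M(s)=\max_a\{s_a+\tau_a(\zeta_a-q)\},\qquad\cE=\{a:\zeta_a\ge q-C_5y\},
\]
where $C_4,C_5,C_6$ are large and chosen in this order. Note that $\sqrt L\,y\ge C_4\kappa$ and $e^{-\kappa}=\varepsilon^2$. By \eqref{eq:max},
\begin{equation}\label{eq:E}
P(|\zeta_*-q|>y)\le C\varepsilon^2,\qquad E|\cE|\le e^{C\sqrt L\,y}.
\end{equation}
Suppose $|\zeta_*-q|\le y$, $\|s\|_\infty\le2y$ and $\tau_a/2\le\tau_a'\le2$. Then $\max_a\{s_a+\tau_a'(\zeta_a-q)\}\ge-4y$, whereas the terms outside $\cE$ are below $2y-cC_5y$. The maximum is therefore attained in $\cE$, where $|\zeta_a-q|\le C_5y$.

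\emph{Step 1: the statistic.} Outside probability $C\varepsilon^2$, the event $\cG$ holds, $\Delta/\sqrt n\le C\varepsilon\sqrt\kappa$, and $\|S\|_\infty$, $\|W\|_\infty$ and $|\zeta_*-q|$ are at most $y$. By \eqref{eq:e2}, the preceding observation and $n^{-1/2}\le\varepsilon y$, we then have $|\max_a\cT_a^*-M(S)|\le\eta$.

On the same event, $M(S)$ and $M(W)$ are maxima over $\cE$. Condition on $\zeta$ and apply \eqref{eq:ctrl} with $I=\cE$. By Jensen's inequality and \eqref{eq:E}, the expected error is at most $C\sqrt L\,y/\sqrt m\le C\varepsilon\kappa$. With \eqref{eq:anti}, we obtain
\begin{equation}\label{eq:step1}
\sup_t|P(\max_a\cT_a^*\le t)-P(M(W)\le t)|\le C(\varepsilon\kappa+\omega\eta)\le C\varepsilon\kappa^{3/2}.
\end{equation}
This is the first assertion.

\emph{Step 2: the critical value.} Replace $\zeta$ by a copy independent of the data, and let $e_1,\ldots,e_m$ be further independent standard normals. Define
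\[
\hat W_a=\frac1{m\hat\sigma_a}\sum_ie_i\{\hat g_a(X_i)-\hat\theta_a\},\qquad\bar W_a=\frac1{m\sigma_a}\sum_ie_i\{g_a(X_i)-\mu_a\}.
\]
Then $\hat t_\alpha^*$ is the conditional upper $\alpha$-quantile of $\hat M=\max_a\{\hat W_a+\hat\tau_a(\zeta_a-q)\}$.

On $\cG$, the conditional standard deviation of $\hat W_a-\bar W_a$ is at most $C(\Delta_0+\Delta_a)/\sqrt m$. By \eqref{eq:sg},
\[
P(\cG,\ |\hat W_a-\bar W_a|>u/\sqrt m)\le Ce^{-cu}.
\]
These events are independent of $\cE$. Take $u$ to be a large multiple of $\sqrt L\,y$, and use a union bound with \eqref{eq:E}. This gives $\max_{a\in\cE}|\hat W_a-\bar W_a|\le C\varepsilon y$ outside probability $C\varepsilon^2$. Outside a further probability $C\varepsilon^2$, we have $\max_a|\hat\tau_a-\tau_a|\le C\varepsilon\sqrt\kappa$ by \eqref{eq:var}, and $\|\hat W\|_\infty,\|\bar W\|_\infty\le y$ by \eqref{eq:sgG} with $Q=\hat F$. Localizing both maxima to $\cE$ yields
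\[
P(|\hat M-M(\bar W)|>\eta)\le C\varepsilon^2.
\]
By Markov's inequality, the conditional probability of this event given the data is at most $\varepsilon$, outside probability $C\varepsilon$.

The conditional covariance of $(\bar W_a+\tau_a\zeta_a)_a$ differs from $\Sigma$ entrywise by at most $C\rho^2\Delta_0/\sqrt m$. Moreover, $\Delta_0\le C\sqrt\kappa$ outside probability $C\varepsilon^2$. By Lemma~\ref{lem:gauss}(ii), the upper $(\alpha\pm\varepsilon)$-quantiles of $M(\bar W)$ then differ from those of $M(W)$ by at most $C\rho^2\varepsilon\sqrt\kappa\le\eta$. Denote the latter quantiles by $t^*_{\alpha\pm\varepsilon}$. With probability at least $1-C\varepsilon$,
\[
t^*_{\alpha+\varepsilon}-2\eta\le\hat t_\alpha^*\le t^*_{\alpha-\varepsilon}+2\eta.
\]
Now \eqref{eq:step1} and \eqref{eq:anti} give the second assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\begin{proof}
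Assume $A\ge2$, so that $q\asymp\sqrt L$, and $L\le c_0n$. Put $p=3/4$, $v=3/16$, $\gamma=(2p-1)/\sqrt v$, $\tau^2=m/(m+n)\ge1/2$ and $\varrho^2=1-\tau^2$. Then $Z_a=\varrho\zeta_0+\tau\zeta_a$ for an independent standard normal $\zeta_0$. Write $Z_*=\max_aZ_a$. By \eqref{eq:max},
\begin{equation}\label{eq:quant}
t_{\alpha'}=\tau q+O(1/\omega)\qquad\text{for }\alpha/4\le\alpha'\le\alpha.
\end{equation}
We prove that, for some $c_2\in(0,1]$ and all $\alpha'\in[\alpha/2,\alpha]$,
\begin{equation}\label{eq:low}
P\big(\max_a\cT_a>t_{\alpha'}+c_2L/\sqrt n\big)\ge1-(1-\alpha')e^{-c\omega L/\sqrt n}-C/\sqrt n.
\end{equation}
Part (i) follows by taking $\alpha'=\alpha$ and $L$ large.

Let $\hat p_0$ and $\hat p_a$ be the group means of $D$. Set $V_a=(n/v)^{1/2}(\hat p_a-p)$ and $V_0=(m/v)^{1/2}(p-\hat p_0)$. Then $\hat\theta_a/\sigma_a=\tau V_a+\varrho V_0$. Concavity of $x(1-x)$ and of the square root gives
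\[
\frac{\hat\sigma_a}{\sigma_a}\le1-\frac{\gamma\tau^2V_a}{2\sqrt n}+\frac{\gamma\varrho^2V_0}{2\sqrt m}.
\]
All $\hat\sigma_a$ are positive outside probability $2p^m$. In that case, with $t=t_{\alpha'}+c_2L/\sqrt n>0$, the inequality $\cT_a>t$ follows from
\begin{equation}\label{eq:lin}
\tau V_a\Big(1+\frac{\gamma\tau t}{2\sqrt n}\Big)+\varrho V_0\Big(1-\frac{\gamma\varrho t}{2\sqrt m}\Big)>t.
\end{equation}

The centered placements are $D_{aj}-p$. So Lemma~\ref{lem:el}(ii) constructs $\zeta_a$ from arm $a$ without reference to the control. Outside probability $Ce^{-cn}$, all $|V_a|$ are at most $c\sqrt n$. Then $r_a(\mu_a)^2/(2n)$ is the Kullback--Leibler divergence of Bernoulli$(\hat p_a)$ from Bernoulli$(p)$. Taylor expansion gives $r_a(\mu_a)=V_a+\gamma V_a^2/(6\sqrt n)+O(|V_a|^3/n)$, and hence
\[
V_a=\zeta_a-\frac{\gamma\zeta_a^2}{6\sqrt n}+O\Big(\frac{|\zeta_a|^3}n+\frac1{\sqrt n}\Big).
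\]
Choose the arm with $\zeta_a=\zeta_*$. Given the treatment arms and $\zeta$, \eqref{eq:lin} is linear in $V_0$. The Berry--Esseen theorem lets us replace $V_0$ by $\zeta_0$ at cost $C/\sqrt n$.

Put $\Xi=1+|\zeta_*-q|+|\zeta_0|$. For a small $c_3$, we may discard $\{\Xi>c_3\sqrt n\}$ at cost $C/\sqrt n$, by \eqref{eq:max}. The left side of \eqref{eq:lin} is now $Z_*+R/\sqrt n$, where
\[
R=\gamma\tau\zeta_*\Big(\frac{\tau t}2-\frac{\zeta_*}6\Big)+O\Big(1+t|\zeta_0|+\frac{|\zeta_*|^3+t\zeta_*^2}{\sqrt n}\Big).
\]
Since $t=\tau q+O(1+L/\sqrt n)$ and $\tau^2/2-1/6\ge1/12$,
\[
R\ge cL-C\big(\sqrt L\,\Xi+\Xi^2+L^{3/2}/\sqrt n\big)\ge3c_2L-C_7\Xi^2
\]
for small $c_0$ and $c_2$. Thus \eqref{eq:lin} holds whenever $Z_*>t_{\alpha'}-c_2L/\sqrt n$, unless
\[
C_7\Xi^2>c_2L\quad\text{and}\quad|Z_*-t_{\alpha'}|\le C_7\Xi^2/\sqrt n.
\]
On this exceptional event, \eqref{eq:quant} gives $\tau|\zeta_*-q|\le C+|\zeta_0|+C_7c_3\Xi$. For small $c_3$ it follows that $\Xi^2\le C(1+\zeta_0^2)$. The density of $\zeta_*$ is at most $C\sqrt L$ by Lemma~\ref{lem:gauss}(i). Conditioning on $\zeta_0$, we bound the exceptional probability by
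\[
C(L/n)^{1/2}\,E[1+\zeta_0^2;\ 1+\zeta_0^2\ge cL]\le C/\sqrt n.
\]
Finally, $\log P(Z_*\le\cdot)$ is concave. By \eqref{eq:quant}, its average slope between $t_{\alpha'}$ and $t_{\alpha/4}$ is at least $c\omega$. Hence $P(Z_*\le t_{\alpha'}-u)\le(1-\alpha')e^{-c\omega u}$ for $u\ge0$. This proves \eqref{eq:low}.

In part (ii), the assumptions force $L\to\infty$. With fresh normals independent of the data, write $Z_a=\varrho\zeta_0+\tau\zeta_a$ and $\hat Z_a=\hat\varrho_a\zeta_0+\hat\tau_a\zeta_a$, where $\hat\varrho_a^2=\hat c_{aa}/(m\hat\sigma_a^2)$. This is possible because all $\hat c_{aa'}$ are equal. By \eqref{eq:var}, with probability tending to one,
\[
|\hat Z_a-Z_a|\le C(\Delta_0+\Delta_a)(L/n)^{1/2}\qquad\text{for all }a.
\]
In particular, $\|\hat Z-Z\|_\infty=O_P(L/\sqrt n)=o_P(\sqrt L)$.

Fix $u>0$. With probability tending to one, $\hat Z_a$ is maximized in $\{a:\zeta_a\ge q-u\sqrt L\}$. This set is independent of the data, and its expected size is at most $e^{CuL}$ by \eqref{eq:max}. By \eqref{eq:sg}, with probability tending to one we have $\Delta_0+\Delta_a\le C\sqrt{uL}$ throughout the set. Taking $u$ small gives
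\[
P\big(\max_a\hat Z_a\le Z_*+c_2L/\sqrt n\big)\to1.
\]
Markov's inequality then shows that $P(\hat t_\alpha\le t_{\alpha'}+c_2L/\sqrt n)\to1$ for each fixed $\alpha'\in[\alpha/2,\alpha)$. Apply \eqref{eq:low} and let $\alpha'\uparrow\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}

\begin{proof}
(i) With probability at least $1-Ce^{-u}$, we have $\Delta^2\le C(L+u)$, and then $\cG$ holds. On this event $|\theta_a^*-\theta_a|\le C\Delta/\sqrt n$ and $|\hat t_\alpha^*|\hat\sigma_a\le C(L/n)^{1/2}$, which proves the first claim. If all $\tau_a$ equal $\tau$, then Lemma~\ref{lem:el}(i) and \eqref{eq:var} give
\[
\theta_a^*=\hat\theta_a-\tau q\hat\sigma_a+O(\Delta^2/n),\qquad\hat t_\alpha^*=\hat t_\alpha-\tau q+O(\Delta^2/\sqrt n).
\]
The second claim follows.

(ii) We use the standard mixture argument. Choose one arm uniformly at random and raise its success probability from $3/4$ to $3/4+\theta$. Each such alternative satisfies \eqref{eq:C} with $b=1/10$. The $\chi^2$-divergence of the mixture from the null law is
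\[
\{(1+16\theta^2/3)^n-1\}/A\le A^{-1/2}.
\]
The total variation distance is therefore at most $A^{-1/4}$, and the average power over these alternatives is at most $\alpha+A^{-1/4}$.
\end{proof}

\end{document}
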